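# The Computational Limits of Safe Continuing Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety requirements can be built into reinforcement learning as constraints. If the system can be restarted, the resulting problem is a linear program, and primal-dual methods solve it. In a continuing task, each update must instead be computed from whichever state the system has reached. Calvo-Fullana, Chamon, and Paternain bound the resulting error by the total variation distance $\Delta$ between discounted occupation measures. We determine how much further a convergence theory can go. The rest points of their method are the policies that solve the constrained problem started from their own stationary distribution. For tabular problems with feasibility margin $\xi$, this condition can be met to error $2\Delta/\xi$ in polynomial time. Reaching a small enough constant multiple of that error requires quasi-polynomial time under the exponential time hypothesis for PPAD, and quasi-polynomial time suffices. Exact computation is PPAD-complete with two constraints. With one constraint, a rest point can be found in polynomial time when the slack is at least $\Delta$, whereas for any smaller multiple of $\Delta$ it is NP-complete to decide whether one exists. All of these hard instances mix in one step.

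## I. Introduction

A controller that learns on a physical system must respect that system's limits. Constrained Markov decision processes (MDPs) express these limits as lower bounds on the time spent in safe sets. For a fixed initial state, the problem is a linear program [2], and primal-dual reinforcement learning (RL) methods provably solve it [3], [4]. These methods return the system to its initial state after every rollout.

Calvo-Fullana, Chamon, and Paternain [1] remove the restarts by evaluating both updates at the current state. They show that these updates are positively correlated with the original ones as long as the latter are large compared with a distance $\Delta$ between occupation measures. They relate $\Delta$ to mixing and suggest that strong duality can then deliver convergence. A similar pairing of a discounted policy update with an undiscounted multiplier update appears in [5]. There, asymptotic feasibility is shown for one constraint, assuming that the local minimizers of the discounted penalty are feasible. Without constraints, the bias of the policy update has been quantified [6], [7], and it can produce poor policies when states share parameters [8]. For tabular policies without constraints, however, it does not move the rest points.

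This work shows that constraints change the picture, even for tabular policies and a known model. The policy responds to discounted risk, while the multipliers respond to long-run risk. The Lagrangian game is then no longer zero-sum, and we show that the discrepancy can encode any two-player game. As a result, error of order $\Delta/\xi$ is a barrier for every polynomial-time algorithm, under a standard complexity hypothesis (Theorem 1). We give an algorithm whose running time nearly matches the lower bound. We then show that two constraints already make the exact problem PPAD-complete (Theorem 2). For one constraint, the setting of [1], the transition from polynomial time to NP-completeness occurs at slack exactly $\Delta$ (Theorem 3).

Our solution concept is a form of performative stability [9]. The closest hardness results concern performative prediction [10], mean-field games [11], and Markov games [12]. They use, respectively, a designed distribution shift, population-dependent dynamics, and several agents. Here there is one agent in a fixed MDP, and only the initial distribution responds to the policy. Feinberg [13] showed that optimizing over stationary policies under constraints with several discount factors is NP-hard, which is a different problem. Our algorithm borrows the sampling technique of [14], [15]. Theorem 2 follows Mehta [16] in turning a piecewise-linear circuit into a parametric linear program. Encoding satisfiability in one real input is known from neural network verification [17].

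## II. Problem Formulation

Consider a finite MDP with $n\ge2$ states, rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$, safe sets $\mathcal S_1,\dots,\mathcal S_m$, and safety levels $c\in[0,1]^m$. All data are rational and all transition probabilities $P(s'|s,a)$ are positive. A policy $\pi$ is any stationary randomized policy, and $p_\pi$ is its stationary distribution.

For an initial distribution $\mu$, or an initial state $z$, the occupation measure and the normalized values are

$$\rho^\pi_\mu=(1-\gamma)\mu(I-\gamma P_\pi)^{-1},\qquad V_\mu(\pi)=\sum_{s,a}\rho_\mu^\pi(s)\pi(a|s)r(s,a),\qquad U_{\mu,i}(\pi)=\rho_\mu^\pi(\mathcal S_i).$$

The constrained problem started from $\mu$ is

$$P^\star(\mu)=\max_\pi\ V_\mu(\pi)\quad\text{subject to}\quad U_\mu(\pi)\ge c. \tag{1}$$

The problem in [1] has $m=1$ and starts from a state $s_0$. Several safe sets are considered in [3]. The guarantees of [1] are governed by

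$$\Delta=\max_{\pi,z,z'}\|\rho_z^\pi-\rho_{z'}^\pi\|_{\rm TV}.$$

By convexity, $\Delta$ also bounds this distance for any two initial distributions. Since $(\rho_z^\pi-\rho_{z'}^\pi)(I-\gamma P_\pi)=(1-\gamma)(\delta_z-\delta_{z'})$, every MDP has $\Delta\ge(1-\gamma)/2$.

The *slack* of an instance is $\max_\pi\min_i\,(U_{s_0,i}(\pi)-c_i)$. An instance has *margin* $\xi>0$ if it comes with a policy satisfying $U_{z,i}\ge c_i+\xi$ for all $z$ and $i$. Any slack in excess of $\Delta$ provides a margin.

Without restarts, the rollouts of a fixed policy eventually begin at states drawn from $p_\pi$. Since $\rho^\pi_{p_\pi}=p_\pi$, the value $J(\pi)=V_{p_\pi}(\pi)$ is the average reward. Likewise, $u(\pi)=U_{p_\pi}(\pi)$ is the *runtime safety*, the long-run fraction of time spent in each safe set.

**Definition 1.** A policy is *consistent* if it solves (1) for $\mu=p_\pi$. In an instance with margin $\xi$, it is *$\epsilon$-consistent* if

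$$J(\pi)\ge P^\star(p_\pi)-\epsilon\qquad\text{and}\qquad u_i(\pi)\ge c_i-\xi\epsilon\ \text{ for all } i.$$

Thus a consistent policy is safe and optimal from the states at which it operates. The two tolerances are on the same scale because multipliers can be as large as $1/\xi$. Our algorithms satisfy $u\ge c$ exactly.

## III. Primal-Dual Equilibria for Continuing Tasks

Let $r_\lambda(s,a)=r(s,a)+\sum_i\lambda_i\mathbb 1(s\in\mathcal S_i)$, and let $Q^\pi_\lambda$ be the usual unnormalized action value for this reward. The derivative of the Lagrangian from state $z$ with respect to $\pi(a|s)$ is $\rho_z^\pi(s)Q_\lambda^\pi(s,a)$. Averaging over $z\sim p_\pi$ gives the mean update of [1, Algorithm 1] for tabular policies:

$$\pi^+(\cdot|s)=\operatorname{proj}\big[\pi(\cdot|s)+\eta_\pi\,p_\pi(s)Q^\pi_\lambda(s,\cdot)\big],\qquad \lambda^+=\big[\lambda-\eta_\lambda(u(\pi)-c)\big]_+ . \tag{2}$$

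Here $\operatorname{proj}$ is the projection onto the simplex. We call a fixed point of (2) an *equilibrium*.

Write $q_\pi(s,a)=p_\pi(s)\pi(a|s)$. These vectors form the polytope

$$\mathcal Q=\Big\{q\ge0:\ \sum_{s,a}q(s,a)=1,\ \ \sum_aq(s',a)=\sum_{s,a}q(s,a)P(s'|s,a)\ \ \forall s'\Big\}.$$

Each $q\in\mathcal Q$ determines its policy, and $p_\pi$, $J$, $u$ are linear in $q$. With $Q_\lambda$ denoting the optimal action value, define

$$v_\lambda(s)=(1-\gamma)\max_aQ_\lambda(s,a),\qquad G_\lambda(s,a)=\max_bQ_\lambda(s,b)-Q_\lambda(s,a)\ge0 .$$

Averaging the Bellman equation against $q_\pi$ yields the identity

$$\Gamma(\pi,\lambda):=\langle q_\pi,G_\lambda\rangle+\langle\lambda,u(\pi)-c\rangle=\langle p_\pi,v_\lambda\rangle-\langle\lambda,c\rangle-J(\pi). \tag{3}$$

**Proposition 1.**

(i) If (1) is feasible from $p_\pi$, then $P^\star(p_\pi)-J(\pi)=\min_{\lambda\ge0}\Gamma(\pi,\lambda)$, and a minimizer can be found in polynomial time.

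(ii) The pair $(\pi,\lambda)$ is an equilibrium if and only if $u(\pi)\ge c$ and $\Gamma(\pi,\lambda)=0$. Hence the equilibrium policies are exactly the consistent ones.

(iii) With margin $\xi$, we have $\xi\|\lambda\|_1\le1+\Gamma(\pi,\lambda)$, and the minimizer in (i) satisfies $\xi\|\lambda\|_1\le1$.

*Proof.* The dual function of (1) is $\langle\mu,v_\lambda\rangle-\langle\lambda,c\rangle$, so (i) is linear programming duality [2].

Since $p_\pi>0$, the first update in (2) fixes $\pi$ exactly when $\pi$ is greedy for its own action values at every state. This means that $\pi$ is optimal for $r_\lambda$, that is, $\langle q_\pi,G_\lambda\rangle=0$. The second update fixes $\lambda$ exactly when $u\ge c$ and $\langle\lambda,u-c\rangle=0$. Together with (i), this proves (ii).

The policy that provides the margin shows that the dual function is at least $\xi\|\lambda\|_1$. Since $J\le1$ and $P^\star\le1$, (iii) follows. ∎

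**Proposition 2.** Deciding whether an equilibrium exists is in NP. Every instance with a margin has an equilibrium, and finding one is in PPAD.

*Proof.* Consider the following linear conditions on $(q,W,\lambda)$:

$$q\in\mathcal Q,\qquad\lambda\ge0,\qquad u(q)\ge c,\qquad g(s,a):=W(s)-r_\lambda(s,a)-\gamma\sum_{s'}P(s'|s,a)W(s')\ge0.$$

A *pattern* additionally sets to zero one member of each pair $(q(s,a),g(s,a))$ and of each pair $(\lambda_i,u_i-c_i)$. Every state has an action with $q>0$, so $W$ then solves the Bellman equation. The solutions of patterns are therefore exactly the equilibria. Guessing a pattern proves the first claim.

Given a margin, consider the following map on policies and $\lambda\in[0,3/\xi]^m$:

$$\pi'(\cdot|s)=\operatorname{proj}[\pi(\cdot|s)-G_\lambda(s,\cdot)],\qquad\lambda'=\operatorname{clip}_{[0,3/\xi]}(\lambda-u(\pi)+c).$$

It is a polynomial-time computable self-map of a polytope, with Lipschitz constant $2^{\rm poly}$. For such maps, finding a point that moves by at most $\delta$ in each coordinate is in PPAD, with $\delta$ given in binary [18, Prop. 2.2]. Take such a point for a sufficiently small $\delta=2^{-\rm poly}$.

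The projection has the form $\pi'(a|s)=[\pi(a|s)-G_\lambda(s,a)+t_s]_+$. An action with zero gap shows that $t_s\le\delta$. So $\pi(a|s)>\delta$ implies $G_\lambda(s,a)\le2\delta$. Similarly, $\lambda_i>\delta$ implies $u_i-c_i\le\delta$. Hence $\Gamma\le1$, and Proposition 1 gives $\|\lambda\|_1\le2/\xi$. The upper clipping is thus inactive, so $u_i-c_i\ge-\delta$.

We have identified a pattern whose conditions hold to within $2\delta$. The least possible violation of a pattern is the value of a linear program of polynomial size. For our choice of $\delta$, that value is either zero or greater than $2\delta$. The pattern therefore has an exact solution, which linear programming finds. ∎

## IV. Limits of Improvement

Our hard instances have transitions of the form

$$P(\cdot|s,a)=(1-\beta)\nu+\beta K(\cdot|s,a), \tag{4}$$

where $K$ is a transition kernel and $\nu$ is a distribution of full support. We call an instance *fast* if $\beta\le1/4$ and $\min_s\nu(s)=\Omega(1/n)$. Under every policy, a fast instance has mixing time one, nontrivial eigenvalues of modulus at most $1/4$, and stationary probabilities $\Omega(1/n)$. By Lemma 1 below, it also has $\Delta\le\frac43(1-\gamma)$, within a constant factor of the least possible value.

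An $\eta$-Nash equilibrium of a two-player game is a pair of mixed strategies from which neither player can gain more than $\eta$ by deviating. Our main result is the following.

**Theorem 1.**

(a) In an instance with margin $\xi$, any maximizer of $J$ subject to $u\ge c$ is $(2\Delta/\xi)$-consistent. For $\eta\in(0,1]$, an $(\eta\Delta/\xi)$-consistent policy with $u\ge c$ can be found by solving $O\big(\binom{m+k}{k}\big)$ linear programs of polynomial size, where $k=\lceil4\eta^{-2}\ln(2n)\rceil$.

(b) Fix rationals $\gamma,\xi$ with $0<1-\gamma\le\xi\le1/100$. Any $N\times N$ two-player game with payoffs in $[0,1]$ can be converted in polynomial time into a fast instance with margin $\xi$, $m=N$, and $n=O(N^2)$. For every $\eta\in[0,1]$, any $(10^{-5}\eta\Delta/\xi)$-consistent policy of this instance yields an $\eta$-Nash equilibrium in polynomial time.

Two known results turn part (b) into lower bounds. First, for every fixed $a>0$, finding an $N^{-a}$-Nash equilibrium is PPAD-hard [19]. With Proposition 2, it follows that **finding an $(m^{-a}\Delta/\xi)$-consistent policy is PPAD-complete**.

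Second, assume the exponential time hypothesis for PPAD, which says that End-of-a-Line instances of size $\ell$ require time $2^{\tilde\Omega(\ell)}$. Then there is a constant $\eta>0$ for which finding an $\eta$-Nash equilibrium requires time $N^{\log^{1-o(1)}N}$ [20]. Hence there is an absolute constant $\eta_0>0$ such that **error $\eta_0\Delta/\xi$ requires time $m^{\log^{1-o(1)}m}$**. Part (a) attains this error on the same instances in time $m^{O(\log m)}$. Taking $\xi=1-\gamma$ shows that an absolute constant error can be hard to attain, however close $\gamma$ is to one.

These bounds apply to every algorithm, so different step sizes, momentum, or regularization cannot avoid them. Neither can averaging. The average of $q_{\pi_1},\dots,q_{\pi_T}$ lies in $\mathcal Q$, so it defines one policy whose reward, safety, and stationary distribution are the averaged ones.

*Proof of Theorem 1(a).* Let $(\pi^*,\lambda^*)$ be an equilibrium, so that $\|\lambda^*\|_1\le1/\xi$. Write $\operatorname{sp}f=\max f-\min f$. For a function $\phi$ on the states, let $\hat\pi$ maximize $J(\pi)-\langle p_\pi,\phi\rangle$ subject to $u(\pi)\ge c$. This is a linear program over $\mathcal Q$, and $\pi^*$ is feasible for it. By (3) and Proposition 1,

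$$\begin{aligned}P^\star(p_{\hat\pi})-J(\hat\pi)&\le\Gamma(\hat\pi,\lambda^*)-\Gamma(\pi^*,\lambda^*)\\&=\langle p_{\hat\pi}-p_{\pi^*},v_{\lambda^*}\rangle-J(\hat\pi)+J(\pi^*)\\&\le\langle p_{\hat\pi}-p_{\pi^*},v_{\lambda^*}-\phi\rangle\le\operatorname{sp}(v_{\lambda^*}-\phi).\end{aligned}\tag{5}$$

The value $v_{\lambda^*}(z)$ is the $\rho_z^{\pi^*}$-average of a function with values in $[0,1+1/\xi]$. So $\operatorname{sp}v_{\lambda^*}\le2\Delta/\xi$, and $\phi=0$ gives the first claim.

For the second claim, we use the inequality

$$\operatorname{sp}(v_\lambda-v_{\lambda'})\le\Delta\operatorname{sp}(r_\lambda-r_{\lambda'}). \tag{6}$$

To prove it, split the segment from $\lambda'$ to $\lambda$ into finitely many pieces, on each of which one deterministic policy $\pi$ is optimal at all states. On a piece of relative length $t$, the increment of $v(z)$ is $t\langle\rho_z^\pi,r_\lambda-r_{\lambda'}\rangle$. Its span over $z$ is at most $t\Delta\operatorname{sp}(r_\lambda-r_{\lambda'})$. Summing over the pieces gives (6).

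Now draw $k$ independent vectors. Each equals $1/\xi$ times the $i$-th unit vector with probability $\xi\lambda_i^*$, and equals zero with the remaining probability. Let $\hat\lambda$ be their average. At each state, Hoeffding's inequality gives

$$\mathbb P\big(|r_{\hat\lambda}-r_{\lambda^*}|>\eta/(2\xi)\big)\le2e^{-k\eta^2/2}\le2(2n)^{-2}.$$

Hence some outcome has $\operatorname{sp}(r_{\hat\lambda}-r_{\lambda^*})\le\eta/\xi$. By (5) and (6), the choice $\phi=v_{\hat\lambda}$ then has error at most $\eta\Delta/\xi$. The algorithm tries all $\binom{m+k}{k}$ possible values of $\hat\lambda$ and returns the policy with the smallest $P^\star(p_{\hat\pi})-J(\hat\pi)$. It does not need to know $\Delta$. ∎

The lower bounds rest on the next lemma. It shows that the two updates in (2) see the same kernel through different discount factors.

**Lemma 1.** Assume (4) with $\beta\in(0,1)$, and put $\alpha=\gamma\beta$. Then the gaps $G_\lambda$ are those of the MDP with kernel $K$ and discount factor $\alpha$. Moreover,

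$$p_\pi=(1-\beta)\sum_{t\ge0}\beta^t\,\nu K_\pi^t, \tag{7}$$

$$\rho^\pi_\mu-\rho^\pi_{\mu'}=(1-\gamma)\sum_{t\ge0}\alpha^t(\mu-\mu')K_\pi^t. \tag{8}$$

In particular, $\Delta\le(1-\gamma)/(1-\beta)$.

*Proof.* If $W$ solves the Bellman equation for $(K,\alpha)$, then $W+\frac{\gamma(1-\beta)}{1-\gamma}\langle\nu,W\rangle$ solves it for $(P,\gamma)$, with the same gaps. Equation (7) follows by iterating $p_\pi=(1-\beta)\nu+\beta p_\pi K_\pi$. Equation (8) holds because $xP_\pi=\beta xK_\pi$ for every signed measure $x$ of total mass zero. ∎

From now on we describe only $K$ and $\nu$, and we write $\kappa=(\beta-\alpha)/2$. Unless stated otherwise, a state belongs to every safe set and has one action, rewards are zero, and unassigned probability goes to an absorbing state $\bot$. We also subtract the constant $\|\lambda\|_1$ from $r_\lambda$, which does not change the gaps. A state outside $\mathcal S_i$ then costs $\lambda_i$, and $\bot$ has value zero.

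*Proof of Theorem 1(b).* Let $A$ and $B$ be the payoff matrices of the row and column players. Take $\beta=1/4$, so that $\kappa=(1-\gamma)/8$. Define, entrywise,

$$Y=\tfrac12(A+B),\qquad X=\tfrac12+\kappa B-\beta Y.$$

All entries lie in $[0,1]$, and

$$X+\alpha Y=\tfrac12-\kappa A,\qquad X+\beta Y=\tfrac12+\kappa B. \tag{9}$$

The instance has two decision states, $d$ and $e$.

At $d$, the actions are the rows $a\in[N]$. Action $a$ leads to a random state that lies outside $\mathcal S_j$ with probability $X_{aj}$. The next state lies outside $\mathcal S_j$ with probability $Y_{aj}$, and it is followed by $\bot$. Each of these two steps needs at most $N+1$ states per row. For the first, draw $t$ uniformly from $[0,1)$ and use one state for each possible set $\{j:t<X_{aj}\}$ of violated constraints. The second is analogous.

At $e$, the *cautious* action leads to $\bot$. The *bold* action earns $\alpha$ and, with probability $100\xi$, passes through a state that violates every constraint.

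Let $\nu(d)=\nu(e)=1/4$, and spread the remaining mass uniformly. Put $w=\beta(1-\beta)/4=3/64$, $x=\pi(\cdot|d)$, and $y=\pi(\text{cautious}|e)$. No transition of $K$ enters $d$ or $e$. By (7) and (9),

$$1-u_j=b_j+w\big[100\xi(1-y)+\tfrac12+\kappa(x^\top B)_j\big],$$

where $b_j\in[0,1/2]$ is computable and independent of the policy. Choose $c_j=1-b_j-w(50\xi+\frac12)$. Then

$$u_j-c_j=w\big[100\xi(y-\tfrac12)-\kappa(x^\top B)_j\big]. \tag{10}$$

If $y=1$, then from every initial state $z$,

$$U_{z,j}-c_j\ge w(50\xi-\kappa)-\Delta\ge\Big(\tfrac3{64}\cdot\tfrac{399}8-\tfrac43\Big)\xi\ge\xi.$$

So the instance has margin $\xi$.

Let $\pi$ be $\epsilon$-consistent with $\epsilon=10^{-5}\eta\Delta/\xi\le\frac43\cdot10^{-5}$. Compute the minimizer $\lambda$ of Proposition 1, and put $L=\|\lambda\|_1\le1/\xi$. Define the nonnegative regrets

$$R_1=\max_a(A\lambda)_a-x^\top A\lambda,\qquad R_2=L\max_j(x^\top B)_j-x^\top B\lambda.$$

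By Lemma 1 and (9), action $a$ at $d$ has value $\alpha\kappa(A\lambda)_a$, up to a constant independent of $a$. At $e$, the value of bold exceeds that of cautious by $\alpha(1-100\xi L)$. Since $\alpha p_\pi(d)=\alpha p_\pi(e)=\gamma w$,

$$\langle q_\pi,G_\lambda\rangle\ge\gamma w\big[\kappa R_1+y(1-100\xi L)_+\big].$$

By (10),

$$\langle\lambda,u-c\rangle=L\min_j(u_j-c_j)+w\kappa R_2\ge-\epsilon+w\kappa R_2.$$

The left-hand sides sum to $\Gamma(\pi,\lambda)\le\epsilon$. Therefore

$$\gamma w\big[\kappa(R_1+R_2)+y(1-100\xi L)_+\big]\le2\epsilon. \tag{11}$$

Approximate feasibility and (10) give $y\ge\frac12-\epsilon/(100w)\ge0.49$. If $100\xi L<1/2$, the left side of (11) would exceed $0.01>2\epsilon$. So $L\ge1/(200\xi)$. Also, $\kappa\ge3\Delta/32$ and $\gamma\ge0.99$ give $\gamma w\kappa\ge\Delta/250$. Thus

$$\frac{R_1+R_2}{L}\le\frac{2\epsilon\cdot200\xi\cdot250}{\Delta}=\eta,$$

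and $(x,\lambda/L)$ is an $\eta$-Nash equilibrium. ∎

## V. Problems with Few Constraints

For fixed $m$, the algorithm of Theorem 1(a) runs in time polynomial in $1/\eta$. With restarts, linear programming achieves a polynomial dependence on $\log(1/\eta)$, and indeed an exact solution. Without restarts, two obstacles are enough to make an exact solution hard to find.

**Theorem 2.** Fix a rational $\gamma\in[0.99,1)$. Finding a consistent policy is PPAD-complete for fast instances with two constraints and margin $1/100$. This holds even if each state has at most two actions and each safe set omits a single state.

The idea is to offer a choice between a smaller risk now and a larger risk later, with equal discounted cost. The direct effect of the multiplier cancels, so an auxiliary MDP that is rarely entered can dictate the choice. In the next lemma, a *circuit* has rational constants and gates for addition, maximum, and multiplication by a rational.

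**Lemma 2.** Let a circuit compute $f_1(\lambda),\dots,f_m(\lambda)$. Let $\beta,\gamma,\nu_0\in(0,1)$ be rational, and put $w=\beta(1-\beta)\nu_0$. In polynomial time, one can build a kernel $K$ with at most two actions per state and a single state $\ell_i$ outside each $\mathcal S_i$. It has states $d_i$ with actions *early* and *late* such that:

(i) The optimal action value of early minus that of late at $d_i$ is a positive multiple of $f_i(\lambda)$.

(ii) If $\nu(d_i)=\nu_0$, the paths in (7) that start at the constructed states contribute
$$b_i+w\kappa(x_i+\varepsilon_i)$$
to $p_\pi(\ell_i)$. Here $x_i=\pi(\text{late}|d_i)$, $\varepsilon_i=\varepsilon_i(\pi)\in[0,1/4]$, and $b_i$ is computable and independent of $\pi$.

*Proof.* Put $\zeta=w\kappa/4$, and let $W_\lambda$ be the optimal value for $(K,\alpha)$. Begin with $\bot$, the states $\ell_1,\dots,\ell_m$, and a state $\ell_0$ with reward one. Then $W_\lambda(\ell_0)=1$ and $W_\lambda(\ell_i)=-\lambda_i$.

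We express the output of each gate as $\langle\omega,W_\lambda\rangle$, for a rational vector $\omega$ indexed by the states built so far. Inputs, constants, and linear gates need no new states. For a gate $\max(g,h)$, write $g-h=\langle\omega^+-\omega^-,W_\lambda\rangle$, where $\omega^\pm$ are the positive and negative parts. Let $Z$ be the least positive integer with $\|\omega^\pm\|_1\le\zeta Z$. Add a state $s$ whose two actions have transition probabilities $\omega^+/Z$ and $\omega^-/Z$. Then

$$\max(g,h)=h+\frac Z\alpha W_\lambda(s)-\langle\omega^-,W_\lambda\rangle,$$

which has the required form. Each gate increases the largest $\|\omega\|_1$ by a factor of at most $2^{\rm poly}$. All denominators divide the numerator of $\alpha$ times the product of the denominators in the circuit. The vectors therefore have polynomial size.

Represent $f_i$ in the same way, with vectors $\omega_i^\pm$ and scale $Z_i$. At $d_i$:

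- Early moves to $\ell_i$ with probability $\alpha/2$, and also makes the transitions $\omega_i^+/Z_i$.
- Late moves with probability $1/2$ to a new state that leads to $\ell_i$, and also makes the transitions $\omega_i^-/Z_i$.

Both direct routes to $\ell_i$ cost $\alpha^2\lambda_i/2$. The action values thus differ by $\alpha f_i(\lambda)/Z_i$, which proves (i).

In (7), the two direct routes contribute $w\alpha/2$ and $w\beta/2$, which differ by $w\kappa$. A path can use a transition of the form $\omega^\pm/Z$ only if its first transition is of that form. All such paths together contribute at most $\zeta$. The remaining paths to $\ell_i$ involve no decision. This proves (ii). ∎

*Proof of Theorem 2.* Membership in PPAD is Proposition 2. Finding an exact fixed point of a circuit $F:[0,1]^2\to[0,1]^2$ is PPAD-hard [16, Theorem 14]. Given $F$, apply Lemma 2 with $\beta=1/4$, $\nu_0=1/8$, and

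$$f_i(\lambda)=\lambda_i-\tfrac12F_i\big(\min(2\lambda_1,1),\min(2\lambda_2,1)\big).$$

Add states $e_1,e_2$. At $e_i$, the cautious action leads to $\bot$, while the bold action earns $\alpha$ and leads to $\ell_i$. Let $\nu$ give mass $1/8$ to each of $d_1,d_2,e_1,e_2$ and be uniform elsewhere. Then $w=3/128$. With $y_i=\pi(\text{cautious}|e_i)$ and $c_i=1-b_i-w-w\kappa/2$,

$$u_i-c_i=wy_i+w\kappa\big(\tfrac12-x_i-\varepsilon_i\big).$$

Any policy with $x_i=0$ and $y_i=1$ for both $i$ provides margin $w-\Delta\ge\frac3{128}-\frac4{300}>\frac1{100}$.

Given a consistent policy, compute its equilibrium multiplier $\lambda$ using Proposition 1. If $f_i(\lambda)>0$, then $\lambda_i>0$ and $x_i=0$. This gives $u_i>c_i$, contradicting complementary slackness. If $f_i(\lambda)<0$, then $x_i=1$ and $\lambda_i<1/2$. Bold is then strictly better at $e_i$, so $y_i=0$ and $u_i<c_i$, contradicting feasibility. Hence $f(\lambda)=0$, and $2\lambda$ is a fixed point of $F$. ∎

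We turn to a single constraint. Here $\Delta$ marks the boundary of tractability, with the exact constant.

**Theorem 3.** Let $m=1$.

(a) If the slack is at least $\Delta$, a consistent policy exists and can be found in polynomial time.

(b) Fix rationals $\gamma,\theta\in(0,1)$. Deciding whether a consistent policy exists is NP-complete for fast instances with slack at least $\theta\Delta$. This holds even with at most two actions per state, level $c\ge1-2\theta$, and a given policy whose runtime safety exceeds $c$.

Demanding safety levels force the slack below $\Delta$. The experiment in [1], for example, uses level $0.99$ and $\gamma=0.95$. These values allow slack at most $0.01$, whereas $\Delta\ge0.025$.

*Proof.* For a deterministic policy $\pi$, let $I_\pi$ be the set of $\lambda\ge0$ at which it is optimal for $r_\lambda$. This set is defined by the inequalities $Q^\pi_\lambda(s,a)\le Q^\pi_\lambda(s,\pi(s))$, which are affine in $\lambda$. It is thus a closed interval. Its finite endpoints have numerator and denominator at most $2^M$, with $M$ polynomial in the input size.

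We claim that an equilibrium exists whenever a deterministic policy $\pi^+$ is optimal at some $\lambda^+$ and has $u(\pi^+)\ge c$. Let $\pi^-$ be deterministic and optimal at $\lambda^-=0$. If $u(\pi^-)\ge c$, then $(\pi^-,0)$ is an equilibrium. Otherwise bisect, maintaining $u(\pi^-)<c\le u(\pi^+)$, until $\lambda^+-\lambda^-<2^{-2M}$. Distinct endpoints differ by at least $2^{-2M}$, so $I_{\pi^-}$ and $I_{\pi^+}$ now share a point $\lambda$. The convex combination of $q_{\pi^-}$ and $q_{\pi^+}$ with $u=c$ has $\Gamma=0$ at $\lambda$. This proves the claim.

For (a), take $\lambda^+=2^M+1$. A deterministic policy that is optimal there remains optimal for all larger $\lambda$, so it maximizes $U_{s_0}$. It therefore has $u\ge U_{s_0}-\Delta\ge c$. The bisection takes polynomially many steps.

For (b), membership in NP is Proposition 2. Given a 3-CNF formula, set

$$t_1=\min(\lambda,1),\qquad t_{j+1}=\min(3t_j,\ 3-3t_j,\ 1).$$

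Give the $j$-th variable the value $t_j$ and its negation the value $1-t_j$. Define the circuit

$$f(\lambda)=\min_{\text{clauses}}\ \max_{\text{literals in the clause}}(\text{value of the literal})-\tfrac7{12}. \tag{12}$$

The recursion maps each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. By backward induction, every truth assignment is realized by some $\lambda$, with $t_j\ge2/3$ for true variables and $t_j\le1/3$ for false ones. If the formula is satisfiable, then $f(\lambda)>0$ for some $\lambda$. If it is not, the assignment "$t_j>1/2$" always falsifies a clause, so $f(\lambda)<0$ for all $\lambda\ge0$.

Choose rationals $h\in(\theta,\min(1,2\theta))$ and $\beta\in(0,1/4]$ with

$$(1-\beta)^2h\ge\theta,\qquad h+\beta\le2\theta.$$

Apply Lemma 2 with $\nu(\ell_1)=h$, $\nu(d_1)=(1-h)/2$, and $\nu$ uniform elsewhere. Set $c=1-b_1-w\kappa/2$, so that

$$u-c=w\kappa\big(\tfrac12-x_1-\varepsilon_1\big).$$

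If the formula is unsatisfiable, every optimal policy at every $\lambda$ has $x_1=1$ and $u<c$, so there is no equilibrium. If it is satisfiable, the optimal policies at some $\lambda$ have $x_1=0$ and $u>c$. The claim then gives an equilibrium.

It remains to check the level and the slack. Every policy has $(1-\beta)h\le p_\pi(\ell_1)\le h+\beta$. A policy with $x_1=1$ shows that $c>1-h-\beta\ge1-2\theta$. Now take $s_0=\bot$ and a policy with $x_1=0$, which has $u>c$. Since $\bot$ is absorbing under $K$, equation (8) gives

$$U_\bot-u=p_\pi(\ell_1)-\rho^\pi_\bot(\ell_1)\ge(1-\gamma)p_\pi(\ell_1)\ge(1-\beta)^2h\,\Delta\ge\theta\Delta .$$

So the slack is at least $\theta\Delta$. ∎

In the unsatisfiable instances, both the problem from $s_0$ and the average-reward problem are strictly feasible, yet no multiplier produces a safe optimal policy. This bears on the use of a large multiplier to encourage safe rollouts [1]. If mixing may be slow, the effect can be made as large as possible.

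**Proposition 3.** Fix rationals $\gamma\in(0,1)$ and $\delta\in(0,1/2)$, and let $m=1$. It is NP-hard to distinguish between the following cases:

- For some $\lambda\ge0$, every policy optimal for $r_\lambda$ has $u\ge1-\delta$.
- For every $\lambda\ge0$, every policy optimal for $r_\lambda$ has $u\le\delta$.

*Proof.* Choose $D\ge1$ with $\gamma^D\le1-\gamma$, and put $\zeta=\delta/(D+3)$. Build the gate states of Lemma 2 for (12), using this $\zeta$ and $\beta=\nu(d_1)=1-\zeta$. Replace the two direct routes as follows. With probability $1-\zeta$, late enters a path of $D$ safe states followed by an unsafe state that is absorbing under $K$. Early moves to $\ell_1$ with probability $(1-\zeta)\alpha^D/(1-\alpha)\le1-\zeta$.

The two routes have the same discounted cost, so the sign of $f$ again determines the optimal action. By (7), late gives $1-u\ge(1-\zeta)^{D+3}\ge1-\delta$. After early, a path of $K$ is unsafe at most once. So early gives $1-u\le(1-\nu(d_1))+(1-\beta)=2\zeta\le\delta$. ∎

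These results have several limitations. They are worst-case statements, and their algorithmic consequences depend on complexity assumptions. They concern the equilibria of the continuing task method: given the model, the problem from $s_0$ and the average-reward problem remain linear programs. We do not claim hardness for reversible MDPs. Finally, the constructions of this section may use exponentially small action gaps, although the reduction in Theorem 1 does not rely on them.

## VI. Conclusions

Removing restarts from a discounted primal-dual method turns a linear program into an equilibrium problem that is as hard as a general two-player game. The distance $\Delta$, which enters [1] through a sufficient condition for improvement, determines where this difficulty begins. With many constraints, error of order $\Delta/\xi$ is the best attainable in polynomial time under the exponential time hypothesis for PPAD, and the average-reward linear program already attains it. With one constraint, slack $\Delta$ guarantees an efficiently computable equilibrium, and no smaller multiple of $\Delta$ guarantees that an equilibrium exists.

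## References

[1] M. Calvo-Fullana, L. F. O. Chamon, and S. Paternain, "Towards safe continuing task reinforcement learning," arXiv:2102.12585, 2021.

[2] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[3] S. Paternain, M. Calvo-Fullana, L. F. O. Chamon, and A. Ribeiro, "Safe policies for reinforcement learning via primal-dual methods," arXiv:1911.09101, 2019.

[4] D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro, "Last-iterate convergent policy gradient primal-dual methods for constrained MDPs," arXiv:2306.11700, 2023.

[5] C. Tessler, D. J. Mankowitz, and S. Mannor, "Reward constrained policy optimization," in *ICLR*, 2019.

[6] J. Baxter and P. L. Bartlett, "Infinite-horizon policy-gradient estimation," *J. Artif. Intell. Res.*, vol. 15, 2001.

[7] V. B. Tadić and A. Doucet, "Asymptotic bias of stochastic gradient search," arXiv:1709.00291, 2017.

[8] C. Nota and P. S. Thomas, "Is the policy gradient a gradient?" in *AAMAS*, 2020.

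[9] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," in *ICML*, 2020.

[10] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan, "On the computational complexity of performative prediction," arXiv:2601.20180, 2026.

[11] B. Yardim, A. Goldman, and N. He, "When is mean-field reinforcement learning tractable and relevant?" arXiv:2402.05757, 2024.

[12] C. Daskalakis, N. Golowich, and K. Zhang, "The complexity of Markov equilibrium in stochastic games," arXiv:2204.03991, 2022.

[13] E. A. Feinberg, "Constrained discounted Markov decision processes and Hamiltonian cycles," *Math. Oper. Res.*, vol. 25, 2000.

[14] R. J. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," in *ACM EC*, 2003.

[15] S. Barman, "Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem," in *STOC*, 2015.

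[16] R. Mehta, "Constant rank bimatrix games are PPAD-hard," in *STOC*, 2014; arXiv:1402.3350.

[17] M. Sälzer and M. Lange, "Reachability is NP-complete even for the simplest neural networks," in *Reachability Problems*, 2021.

[18] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM J. Comput.*, vol. 39, 2010.

[19] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM*, vol. 56, 2009.

[20] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," in *FOCS*, 2016.
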